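# Enlarging Learners: A Proof by Overwriting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Kötzing and Stephan showed that no effective procedure properly extends every explanatory learner of a non-dense class of recursive functions. We give a simpler, self-contained proof. The learner that defeats a procedure is the procedure's own output, overwritten by one constant on a decidable set. The same learner works for behaviourally correct learning. We also give short proofs that two extension procedures suffice for either criterion, and that unionability does not imply constructive singleton-unionability.

## 1 Introduction

In Gold's model of inductive inference [5], a learner reads the values of a recursive function one after another and keeps guessing programs for it. *Explanatory learning* (**Ex**) requires the guesses to settle on one correct program. *Behaviourally correct learning* (**BC**) [1, 4] requires only that almost all guesses be correct.

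By the non-union theorem of Bārzdiņš [1] and Blum and Blum [2], two learners cannot in general be merged. Case and Fulk [3] showed that every learner can nevertheless be extended to learn infinitely many more functions. The extension is effective for learners of a dense class, and they asked whether another procedure handles the remaining **Ex**-learners. The main theorem of Jain, Kötzing and Stephan [6, Theorem 31] answers this question:

> For every recursive $h$ there is an $e$ such that $\mathbf{Ex}(M_e)$ is neither dense nor properly contained in $\mathbf{Ex}(M_{h(e)})$.

Their proof is the only earlier one known to us. It takes a diagonal function $\psi$ for $M_{h(e)}$ from a proposition quoted without proof. It then defines $M_e$ by the recursion theorem and distinguishes whether $\psi$ is total or finite. We keep this outline and simplify the learner.

The difficulty is to keep $\mathbf{Ex}(M_e)$ from being dense when $\psi$ is total. The learner of [6] waits for $\psi$ to confirm or contradict the data, and diverges if neither happens. After a contradiction, it pads the conjecture of $M_{h(e)}$ with a count of the values of $\psi$ computed so far. An unbounded count then prevents syntactic convergence.

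Our observation is that an index $p$ of $\psi$ does this job by itself: *a learner which outputs $p$ infinitely often on every function can learn nothing but $\varphi_p$.* It is therefore enough to overwrite some conjectures of $M_{h(e)}$ by $p$. This removes the padding, the counter and the waiting, and leaves one decidable test. The diagonal function takes only a few lines, and we include its construction. Apart from the s-m-n and recursion theorems, the proof quotes nothing.

We obtain the following results.

1. Theorem 4 is the theorem above, proved for **Ex** and **BC** at once. The padding argument does not give the **BC** statement, since padding does not change what a conjecture computes.
2. Theorem 5 shows, for both criteria, that every learner is infinitely extended by one of two fixed procedures. For **Ex** this is due to [6, Theorem 33], with a different division of the learners.
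3. Theorem 7 is the separation of unionability from constructive singleton-unionability [6, Theorem 20], proved without the auxiliary staged learner used there.

The proof of the main theorem consists of Definition 2, Lemma 3 and Theorem 4 only.

## 2 Preliminaries

We use the notation of [6] and refer to Rogers [10] for recursion theory. Fix an acceptable numbering $\varphi_0,\varphi_1,\ldots$ of the partial recursive functions and a recursive pairing bijection $\langle\cdot,\cdot\rangle$.

Finite sequences of natural numbers are identified with functions on initial segments of $\mathbb N$. The empty sequence is $\Lambda$, the length of $\tau$ is $|\tau|$, and $f[n]=f(0)\ldots f(n-1)$. We write $\preceq$ for "prefix" and $\prec$ for "proper prefix". Two sequences are *comparable* if one is a prefix of the other. A class of functions is *dense* if every finite sequence has an extension in the class. Let $c$ be a recursive function such that $c(\sigma,b)$ is an index of $\sigma b^\infty$.

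Learners are partial recursive maps from finite sequences to $\mathbb N\cup\{?\}$, and $M_e$ is the learner with program $e$. We regard $\varphi_?$ as nowhere defined.

**Definition 1.** Let $M$ be a learner and $f$ a recursive function such that $M(f[n])$ is defined for all $n$.

(a) [5] $M$ **Ex**-*learns* $f$ if there is an index $i$ of $f$ with $M(f[n])=i$ for almost all $n$.

(b) [1, 4] $M$ **BC**-*learns* $f$ if $\varphi_{M(f[n])}=f$ for almost all $n$.

Throughout, $I$ is **Ex** or **BC**, and $I(M)$ is the class of functions which $M$ $I$-learns. Subclasses of such a class are called *$I$-learnable*. Clearly $\mathbf{Ex}(M)\subseteq\mathbf{BC}(M)$.

## 3 Extendability

The diagonalisation in the next definition and lemma is classical in substance [1, 4]. As in Podnieks [9], a conjecture is read as a prediction of the next value.

**Definition 2.** A *miss* of a learner $N$ is a sequence $\tau y$, with $y\in\mathbb N$, such that $\varphi_{N(\tau)}(|\tau|)$ is defined and differs from $y$. Let $\rho_0,\rho_1,\ldots$ be an effective list of all misses of $N$, with $\Lambda$ inserted whenever the enumeration has nothing to report. Given a finite sequence $\sigma_0$, put

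$$\sigma_{n+1}=\begin{cases}\rho_n,&\text{if }\sigma_n\prec\rho_n;\\ \sigma_n,&\text{otherwise.}\end{cases}$$

We call $\psi=\bigcup_n\sigma_n$ the *diagonal function* of $N$ starting from $\sigma_0$.

The map $n\mapsto\sigma_n$ is total recursive, uniformly in $\sigma_0$ and a program for $N$, even if $N$ is partial. So an index $p$ of $\psi$ can be computed from these data. The function $\psi$ is either total or a finite sequence. Directly from the definition of a miss, if $f\in\mathbf{BC}(N)$ then

$$\text{for almost all }k,\quad f[k+1]\text{ is not a miss and }f[k]\cdot(f(k)+1)\text{ is a miss.}\tag{1}$$

**Lemma 3.** No $f\in\mathbf{BC}(N)$ extends $\psi$.

**Proof.** Suppose that $f$ does. Each $\sigma_n\ne\sigma_0$ is a miss and a prefix of $f$, so $\psi$ is finite by the first half of (1). By the second half, some $\rho_n$ properly extends $\psi$, and hence $\sigma_n$. Then $\sigma_{n+1}=\rho_n$ is longer than $\psi$, which is impossible. □

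**Theorem 4 (for Ex: Jain, Kötzing and Stephan [6]).** For every recursive function $h$ there is an $e$ such that, for both $I=\mathbf{Ex}$ and $I=\mathbf{BC}$, the class $I(M_e)$ is neither dense nor properly contained in $I(M_{h(e)})$.

**Proof.** By Kleene's recursion theorem there is an $e$ such that

$$M_e(\tau)=\begin{cases}p,&\text{if }\tau\text{ is comparable with }\sigma_{|\tau|}\text{, or }\sigma_{|\tau|}\ne\sigma_{|\tau|+1};\\ N(\tau),&\text{otherwise,}\end{cases}$$

where $N=M_{h(e)}$, and $\sigma_n$ and $\psi=\varphi_p$ are obtained from $N$ starting from $\Lambda$. On any total extension of $\psi$, the learner $M_e$ always outputs $p$.

*Case 1: $\psi$ is total.* Then $\sigma_n\neq\sigma_{n+1}$ infinitely often, so $M_e$ outputs $p$ infinitely often on every function. Hence $I(M_e)=\{\psi\}$. This class is not dense, and by Lemma 3 it is not contained in $I(N)$.

*Case 2: $\psi$ is finite.* Then $p$ is not an index of a total function. So $M_e$ learns no extension of $\psi$, and $I(M_e)$ is not dense. Let $f\in I(N)$. By Lemma 3, for almost all $n$ the sequence $f[n]$ is incomparable with $\sigma_n=\sigma_{n+1}=\psi$. Thus the outputs of $M_e$ on $f$ are those of $N$, with finitely many replaced by $p$. Hence $I(N)\subseteq I(M_e)$. □

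This completes the proof of the main theorem.

For either criterion, $M_e$ can also be made total. From $N$ one can compute a total learner $N'$ with $I(N)\subseteq I(N')$, by a standard conversion (compare [8]). For **Ex**, let $N'(\tau)$ be the output of $N$ on the longest prefix of $\tau$ on which it halts within $|\tau|$ steps, or ? if there is none. For **BC**, let $N'(\tau)$ be a program which first computes $N(\tau)$ and then runs it. Using $N'$ in place of $N$ in the proof makes $M_e$ total. The two cases then give $\psi\notin I(N')\supseteq I(N)$ and $I(N)\subseteq I(N')\subseteq I(M_e)$, respectively.

The two cases also show how to extend a learner. If $\psi$ is total, one adds $\psi$. If it is finite, one adds its eventually constant continuations. Both kinds of addition occur in [6], and Lemma 3 lets us treat them together.

**Theorem 5.** From a program for a learner $N$ one can compute programs for learners $P_0$ and $P_1$ such that, for both criteria $I$,

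(a) $I(N)\subseteq I(P_0)$ and $I(N)\subseteq I(P_1)$;

(b) at least one of $I(P_0)\setminus I(N)$ and $I(P_1)\setminus I(N)$ is infinite.

**Proof.** For $a\in\mathbb N$, obtain $\sigma^a_n$ and $\psi_a=\varphi_{p_a}$ from $N$, starting from the one-element sequence $a$. Both learners output ? on $\Lambda$. Suppose that $\tau$ has first entry $a$ and last entry $b$. If $\tau$ is comparable with $\sigma^a_{|\tau|}$, put

$$P_0(\tau)=p_a,\qquad P_1(\tau)=c(\sigma^a_{|\tau|},b).$$

Otherwise both learners output $N(\tau)$.

By Lemma 3, each $f\in I(N)$ disagrees somewhere with $\psi_{f(0)}$. So only finitely many outputs of $N$ on $f$ are overwritten, which gives (a).

If all $\psi_a$ are total, then $P_0$ **Ex**-learns all of them. If some $\psi_a$ is finite, then $P_1$ **Ex**-learns $\psi_a b^\infty$ for every $b$. In either case these are infinitely many functions, and by Lemma 3 none of them is in $I(N)$. This gives (b). □

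If $I(N)$ is dense, Lemma 3 forces every $\psi_a$ to be total. So $P_0$ also gives the effective extension of Case and Fulk [3] for learners of dense classes.

## 4 Ex- and BC-Unionable Classes

Misses also shorten the separation of the unionability notions of [6].

**Definition 6.** Let $\mathcal S$ be a class of recursive functions.

(a) [2, 7] $\mathcal S$ is **Rel**-*learnable* if it is **Ex**-learnt by a total learner which **Ex**-learns every total function on which it converges to an index.

(b) [6] $\mathcal S$ is *$I$-unionable* if its union with each $I$-learnable class is $I$-learnable.

(c) [6] $\mathcal S$ is *constructively singleton*-**BC**-*unionable* if there is a recursive $h$ such that each $M_{h(i)}$ **BC**-learns $\mathcal S$, and also $\varphi_i$ when $\varphi_i$ is total.

The shape of the class below and the learner for its unions follow [6]. The change is that we diagonalise against whole recursive families of learners. The negative part then follows at once, whereas [6] builds a further learner from stages and trigger events.

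**Theorem 7 (Jain, Kötzing and Stephan [6]).** Some **Rel**-learnable class is both **Ex**-unionable and **BC**-unionable without being constructively singleton-**BC**-unionable.

**Proof.** For each $n$, build a total function $f_n$ by finite extensions. Start with the one-element sequence $n$, and call the numbers $0,\ldots,n$ *active*. Run rounds $0,1,\ldots$ as follows.

> In round $\langle i,j\rangle$, take each active $m$ in turn. Attempt to compute $\varphi_m(i)$ and then to find a miss of $M_{\varphi_m(i)}$ which properly extends the current sequence. If the attempt halts, that miss becomes the current sequence. Otherwise $m$ becomes inactive for good. End the round by appending $0$.

The construction is uniformly recursive in the halting problem. By the limit lemma [11], there are uniformly recursive total functions $f_{n,t}$ which converge pointwise to $f_n$ as $t\to\infty$. For fixed $n$, at most $n+1$ attempts fail, and a finite list of these replaces the oracle. So each $f_n$ is recursive.

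If $m\le n$ and $\varphi_m$ is total, then one of the following holds.

(A) No learner $M_{\varphi_m(i)}$ **BC**-learns $f_n$.

(B) For some $i$ and some $x\geq1$, the learner $M_{\varphi_m(i)}$ **BC**-learns no extension of $f_n[x]$.

Indeed, if $m$ stays active, each of these learners has infinitely many misses along $f_n$, and the first half of (1) gives (A). If an attempt for $m$ fails, the second half of (1) gives (B). Now let

$$\mathcal S=\{f_n[x]\,0^\infty\mid n\in\mathbb N,\ x\ge1\}.$$

*Reliability.* Write $\tau^\circ$ for $\tau$ without its trailing zeros. The learner $\tau\mapsto c(\tau^\circ,0)$ **Ex**-learns every eventually zero function and converges on no other function. So $\mathcal S$ is **Rel**-learnable.

*No constructive singleton-unionability.* Suppose that $h=\varphi_m$ is a witness, and take $n=m$. Every $M_{h(i)}$ **BC**-learns $\mathcal S$, so (B) fails. Also $f_m=\varphi_i$ for some $i$, and $M_{h(i)}$ **BC**-learns this function, so (A) fails. This is a contradiction.

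*Unionability.* Let $M_e$ be a learner. By the conversion after Theorem 4 we may assume that it is total. Choose $m$ such that $\varphi_m$ is constantly $e$. For $n\ge m$, each of (A) and (B) implies $f_n\notin I(M_e)$. Put $P(\Lambda)=\,?$, and for $\tau$ with first entry $n$ use the first applicable line of

$$P(\tau)=\begin{cases}\text{a fixed index of }f_n,&\text{if }n<m\text{ and }\tau\preceq f_n;\\ c(\tau^\circ,0),&\text{if }\tau^\circ\preceq f_{n,|\tau|};\\ M_e(\tau),&\text{otherwise.}\end{cases}$$

This is a total recursive learner, and it **Ex**-learns $f_0,\ldots,f_{m-1}$. Let $f$ be any other member of $\mathcal S\cup I(M_e)$, and let $n=f(0)$. The first line applies to only finitely many prefixes $\tau$ of $f$.

If $f$ is eventually zero, then $\tau^\circ$ stabilises along $f$, and the test in the second line settles on whether $\tau^\circ\preceq f_n$. If this holds, $P$ converges to an index of $f$. If not, then $f\notin\mathcal S$, so $f\in I(M_e)$, and $P$ eventually copies $M_e$.

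If $f$ is not eventually zero, then $f\in I(M_e)$ and $f\ne f_n$. For long $\tau\preceq f$, the sequence $\tau^\circ$ covers the first position at which $f$ and $f_n$ differ, and $f_{n,|\tau|}$ has settled at that position. Again $P$ eventually copies $M_e$.

Hence $P$ $I$-learns $\mathcal S\cup I(M_e)$. □

## 5 Conclusion

To defeat an extension procedure, it suffices to copy the learner it produces and to substitute one index, along the diagonal function and at the times when that function grows. If it grows forever, the resulting learner learns exactly one function, and the proposed extension fails on that function. If it stops growing, the resulting class is not dense and already contains everything that the proposed extension learns. Neither case depends on syntactic convergence. Together with Theorem 5, this shows that exactly two procedures are needed to extend all learners, for **BC** as well as for **Ex**.
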